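# Width Changes in Optimally Sized Interconnects with Multiple Sources

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how many width changes an optimally sized multisource interconnect tree can contain. We use the weighted Elmore delay, a finite set of wire widths, and one routing layer, and we count the changes that occur inside segments. The known bound is $r-1$ per segment for $r$ widths. We show that changes in different segments compete, which gives bounds for the tree as a whole. If the signal weights in the two directions of every segment differ by a factor of at most $\beta$, the sizes of all changes add up to at most $(\beta-1)\Omega$, where $\Omega$ depends only on the technology. For widths $W,2W,\dots,rW$ and no fringing capacitance, the entire tree has at most $\lfloor(\beta-1)(r-1)\rfloor$ changes, whatever its size, and this bound is attained. For a fixed technology and $p$ equally weighted sources, the largest possible number of changes in the source subtree is $\Theta(\sqrt p)$. We then consider exact wiresizing with segment lengths written in binary. For a fixed technology, it takes polynomial time for single-source nets and for nets with fixed $\beta$. With two sources, two widths, and unrestricted weights, it is NP-complete.

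Categories and Subject Descriptors: B.7.2 [**Integrated Circuits**]: Design Aids—*layout*; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Design, Theory

Additional Key Words and Phrases: Bundled-segment, Elmore delay, multisource net, NP-completeness, optimal wiresizing, variable segment-division

## 1. INTRODUCTION

Wiresizing reduces the delay of a routing tree by choosing a width for every part of it. When the width may vary along a segment, the optimizer must also decide where it changes. Each change adds a variable to the problem and an irregularity to the layout. Earlier work on these changes follows two lines.

The first line treats trees with discrete widths. Cong and Leung [1995] showed that, for a single source, optimal widths can be taken to decrease toward the sinks. Cong and He [1996] introduced multisource wiresizing with a variable segment-division. They proved that optimal widths are monotone within each segment, and can be taken uniform when the two signal directions have equal weight. Hence a segment needs at most $r$ runs of constant width, which they call *bundled-segments*. Their algorithm bounds the optimal widths in $O(n^3r)$ time, where $n$ is the total wire length in units of the finest division, and resolves the remaining choices in the source subtree by enumeration. Lillis and Cheng [1999] later applied dynamic programming to the worst-case delay of multisource nets.

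The second line studies one wire in detail. Gao and Wong [1999] found the optimal continuous shape of a bidirectional wire. Chu and Wong [1999] took the lengths of the runs as variables and obtained a convex quadratic program for a unidirectional wire. Mo and Chu [2001] used that program for the individual branches of a tree. Alpert et al. [2001] showed that tapering gains little on optimally buffered wires.

These results constrain one segment at a time. For a tree with $m$ segments, they leave room for $(r-1)m$ width changes. We know of no earlier work that asks how many of these can occur together.

In this paper, we show that usually few of them can when signals travel in both directions. A single inequality, the *step interaction property*, relates all width changes of an optimal solution. For nets whose two directional weights are within a factor $\beta$ on every segment, it gives a sharp bound independent of $m$ and $n$. For $p$ equally weighted sources and a fixed technology, it gives a sharp bound of order $\sqrt p$ in the source subtree. For single-source nets, a different argument bounds the number of changes downstream of any one change.

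For a fixed technology, these properties yield exact algorithms for single-source nets and for fixed $\beta$ whose worst-case time is polynomial in $\log n$ and the rest of the input size. We also prove that no such algorithm exists for all nets with two sources unless P = NP.

Section 2 formulates the problem. Section 3 presents the properties of optimal solutions, and Section 4 presents the algorithms and the hardness result. Section 5 concludes. The proofs are collected in the Appendix.

## 2. PROBLEM FORMULATION

### 2.1 Wiresizing with a Variable Segment-Division

We use the model of Cong and He [1996]. A routing tree has $m$ segments. Segment $S$ has a positive integer length $l_S$, measured in units of the finest division, and so consists of $l_S$ *unit wires*. Every unit wire receives a width from $W_1<\dots<W_r$, where $r\ge2$. A unit wire of width $w$ is a $\pi$-type circuit with resistance and capacitance

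$$R(w)=r_0/w,\qquad C(w)=c_0w+c_1,$$

where $r_0,c_0>0$ and $c_1\ge0$. The widths and these three constants form the *technology*. We write

$$\gamma=c_1/c_0,\qquad \bar w=w+\gamma/2,\qquad \Omega=W_{r-1}+\gamma/2 .$$

Pin $N_j$ has a fixed capacitance $\Gamma_j\ge0$, and several pins may share a node. A pin may be a source, a sink, or both. Source $N_i$ has driver resistance $R_d^i>0$, and one source is active at a time. The *source subtree* (SST) is the subtree spanned by the sources. The remaining segments form the *loading subtrees* (LSTs).

Let $t^{ij}$ be the Elmore delay from source $N_i$ to sink $N_j\ne N_i$. We are given weights $\lambda^{ij}\ge0$, not all zero.

*Formulation 1.* Choose a width for every unit wire so that $t=\sum_{i,j}\lambda^{ij}t^{ij}$ is minimized.

This is the MSWS/E problem of Cong and He, since maximal runs of equal width define the segment-division.

### 2.2 Weighted Delay and Steps

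The *traffic* of a segment in a given direction is the total weight of the pairs whose signal crosses it in that direction. Let $a_S\ge b_S$ be the two traffics of $S$. They are the quantities $F_l(S)$ and $F_r(S)$ of Cong and He, in some order. The direction of $a_S$ is called *forward*, with ties broken arbitrarily.

A point $u$ inside $S$ cuts the tree into a part *ahead* of $u$ and a part *behind* it. Put $F(u,v)=a_S$ if $v$ is ahead of $u$, and $F(u,v)=b_S$ if $v$ is behind $u$. With $w(u)$ denoting the width at $u$, the definition of the Elmore delay gives

$$
\begin{aligned}
t=\text{const}&+R_D\int C(w(v))\,dv+\int G(u)R(w(u))\,du\\
&+\iint F(u,v)R(w(u))C(w(v))\,du\,dv .
\end{aligned}\tag{1}
$$

The integrals run over the tree. Here $R_D=\sum_{i,j}\lambda^{ij}R_d^i>0$, and $G(u)=\sum_jF(u,N_j)\Gamma_j$ is constant on each segment.

A solution is *monotone* if the widths within every segment are nonincreasing in the forward direction. The next lemma is the local monotone property [Cong and He 1996, Theorem 3], stated for every optimal solution.

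LEMMA 1. *Every optimal solution is monotone, and is uniform on each segment with $a_S=b_S$.*

*Definition 1.* A *step* is a point inside a segment at which the width changes. In a monotone solution, step $i$ has width $w_i^+$ just behind it and a smaller width $w_i^-$ just ahead of it. Its *height* is $h_i=w_i^+-w_i^-$. We put

$$\delta_i=R(w_i^-)-R(w_i^+)=\frac{r_0h_i}{w_i^+w_i^-},$$

and write $a_i,b_i$ for the traffics of its segment. A segment containing a step is *tapered*.

A solution with $s$ steps has $m+s$ bundled-segments. Width differences between adjacent segments are not steps, since they require no division of a segment.

## 3. PROPERTIES OF OPTIMAL SOLUTIONS

### 3.1 Step Interaction Property

As in Chu and Wong [1999], we fix the widths of the runs and regard their lengths as variables.

LEMMA 2. *Fix a decreasing sequence of widths for each segment, and let $x_i$ be the distance of step $i$ from the rear end of its segment. On the polytope of real positions that keep the steps of each segment in order, Equation (1) is a polynomial of degree at most two. Its quadratic part is*

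$$q(x)=c_0\sum_i\delta_i\Big[(a_i\bar w_i^--b_i\bar w_i^+)\,x_i^2-\sum_{j\ne i}F(i,j)\,h_j\,x_ix_j\Big].\tag{2}$$

Unlike the program for one unidirectional wire, this polynomial need not be convex. Moving a step forward lowers the resistance there, which makes it cheaper for other steps to add capacitance. If too many steps reinforce one another, the delay is reduced by moving all of them forward or all of them backward.

THEOREM 1. *Let $J$ be any set of steps of an optimal solution. With the convention $F(i,i)=b_i$,*

$$\sum_{i\in J}\delta_i\sum_{j\in J}F(i,j)\,h_j\;\le\;\sum_{i\in J}\delta_i\,(a_i-b_i)\,\bar w_i^- .\tag{3}$$

The left side has a term for each pair of steps, whereas the right side has one for each step. Lengths, loads, and driver resistances do not appear.

Comparing two opposite moves is a standard test in integer quadratic programming [Lokshtanov 2015], and Cong and He use such a comparison within a segment of equal traffics. What is new here is its application to steps throughout the tree.

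### 3.2 Nets with Two-Way Traffic

*Definition 2.* For $\beta\ge1$, a segment is *$\beta$-balanced* if $a_S\le\beta b_S$. A net is $\beta$-balanced if all its segments are.

For example, a net is $\beta$-balanced whenever $\lambda^{ij}\le\beta\lambda^{ji}$ for all pairs of pins.

THEOREM 2. *In every optimal solution of any net, the steps on $\beta$-balanced segments have total height at most $(\beta-1)\Omega$.*

*Conversely, let $h=W_r-W_{r-1}$, and let $N$ be a positive integer with $Nh\le(\beta-1)\Omega$. Some $\beta$-balanced net has an optimal solution with $N$ steps of height $h$. If the inequality is strict, this is its only optimal solution.*

For the widths $W,2W,\dots,rW$, the largest possible number of steps in a $\beta$-balanced net is therefore exactly

$$\Big\lfloor(\beta-1)\Big(r-1+\frac{\gamma}{2W}\Big)\Big\rfloor .$$

Without fringing capacitance, $\beta-1$ takes the place of $m$ in the earlier bound $(r-1)m$.

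Applying Theorem 1 to a single step also widens the uniform case of the local monotone property from one ratio of traffics to an interval of ratios.

COROLLARY 1. *If $a_S\bar W_k<b_S\bar W_{k+1}$ for all $k<r$, then $S$ is uniform in every optimal solution.*

As an illustration, the M2 parameters of Cong and He give $\gamma/2\approx1.82\,\mu$m. Take their five width choices with $W=1\,\mu$m. A 1.17-balanced net then has no step at all, and a 2-balanced net has at most five. For a net with 19 segments, the size of their largest example, the earlier bound is 76.

### 3.3 Nets with Equally Weighted Sources

When the sources and sinks are different sets of pins, segments of the SST can be far from balanced. A global bound still holds.

THEOREM 3. *Suppose there are $p\ge2$ sources, and $\lambda^{ij}=\nu_j/p$ for every source $N_i$ and sink $N_j\ne N_i$, where the $\nu_j\ge0$ sum to one. In every optimal solution, the steps in the SST have total height at most*

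$$4\,(2W_r+\gamma)\,(1+\sqrt p)\,\big\lceil2\log_2(W_r/W_1)\big\rceil .$$

*Conversely, let $h=W_r-W_{r-1}$. For each positive integer $N$ with $N^2<p\min\{1,\Omega/h\}$, there is such a net, with all $\nu_j$ equal, whose only optimal solution has $N$ steps in the SST.*

Thus the worst case for a fixed technology is $\Theta(\sqrt p)$ steps, regardless of the number of sinks. The hypothesis includes the objective in which all source-sink pairs count equally.

### 3.4 Nets with a Single Source

With one source, signals travel only downstream, and steps in different branches do not interact. Their total number can be large, but only a few can lie downstream of one step.

THEOREM 4. *Consider an optimal solution of a single-source net and a step $i$. Let $J$ be a set of steps at or downstream of $i$, none of which is downstream of another. Then*

$$\sum_{j\in J}\sqrt{w_j^+w_j^-}\le\sqrt{w_i^+w_i^-}.\tag{4}$$

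*Consequently, the number of steps at or downstream of $i$ is at most*

$$K_1=\sum_{k=1}^{r-1}\bigg\lfloor\sqrt{\frac{W_{r-1}W_r}{W_kW_{k+1}}}\bigg\rfloor .$$

For the widths $W,2W,\dots,5W$, we have $K_1=6$.

### 3.5 Extension to Multilayer Layout

Suppose each segment stays in one layer, with its own constants and widths. The proof of Lemma 2 is unchanged if each product $c_0h_j$ or $c_0\bar w_j^\pm$ is evaluated in the layer of step $j$. The upper bound of Theorem 2 then reads as follows. The sum of $c_0h_j$ over the steps on $\beta$-balanced segments is at most $\beta-1$ times the largest value of $c_0W_{r-1}+c_1/2$ over the layers. The rest of the paper assumes one layer.

## 4. OPTIMAL ALGORITHMS AND COMPLEXITY

In this section, all input numbers are rational and written in binary, including the segment lengths. A solution is output as a list of bundled-segments. A polynomial-time algorithm therefore cannot visit every unit wire.

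### 4.1 Solutions with Few Tapered Segments

We use two published results.

(A) For fixed $d$, a rational quadratic polynomial can be minimized exactly over the integer points of a rational polytope in $\mathbb R^d$ in polynomial time. Convexity is not required [Ari and Hildebrand 2026]. A version for arbitrary polyhedra, due to Wei, is stated in Del Pia [2026, Proposition 20].

(B) Let $g$ be a rational-valued function on a product of explicitly listed finite chains. Suppose it is *submodular*, that is, $g(v\wedge v')+g(v\vee v')\le g(v)+g(v')$, where $\wedge$ and $\vee$ are the componentwise minimum and maximum. If $g$ can be evaluated in polynomial time, it can be minimized in polynomial time. This is a special case of minimization over a lattice family [Grötschel et al. 1988, Chapter 10].

LEMMA 3. *Fix $r$ and $K$. A best solution among the monotone solutions with at most $K$ tapered segments can be found in polynomial time.*

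The algorithm enumerates the segments that may be tapered. It selects the widths of the other segments by (B), and places the steps by (A) whenever a function value is needed.

### 4.2 Polynomial Cases

THEOREM 5. *For a fixed technology, Formulation 1 can be solved exactly in polynomial time for*

(1) *$\beta$-balanced nets with any number of sources, for every fixed $\beta$; and*

(2) *single-source nets.*

The degree of the polynomial depends on the technology and, in case (1), on $\beta$. We make no claim about practical running time.

### 4.3 Nets with Two Sources

Cong and He regard the multisource problem as much harder than the single-source problem because separability may fail in the SST. Together with Theorem 5, the next result gives this view a precise form.

THEOREM 6. *Let the widths be $\{1,2\}$, and let $r_0=c_0=1$ and $c_1=0$. Deciding whether a net has a solution with $t$ at most a given rational number is NP-complete. This holds even for stars with two sources whose SST is a single 3-balanced segment.*

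In the reduction, one step in the SST drives many steps in the LSTs. The weights make Equation (2) exactly flat along their joint motion. The delay is then decided by rounding the step positions to integers, and the rounding errors encode congruences. This use of rounding errors is in the spirit of Lagarias [1985].

The reduction needs exponentially long segments. This is unavoidable unless P = NP, because $t$ is submodular in the widths of the unit wires, so (B) solves any instance in time polynomial in the total length and the input size.

## 5. CONCLUSIONS AND FUTURE WORK

Tapering one segment of a multisource net limits how much the other segments can be tapered in an optimal solution. For a fixed technology, bounded imbalance permits only a constant number of steps in the tree, and $p$ equally weighted sources permit $O(\sqrt p)$ steps in the SST. Both bounds are tight. With lengths in binary and the technology fixed, exact wiresizing is polynomial for one source and for fixed imbalance. It is NP-complete already for two sources, one two-way segment, and one-way branches.

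Three questions remain. The exponents in Theorem 5 depend on $\beta$ and the technology, and it would be useful to confine this dependence to a multiplicative constant. The tight examples are stars of unbounded degree, and stronger bounds may hold for buses that form a single path. Finally, our proofs use the weighted-sum objective and do not cover the maximum delay.

## APPENDIX

### Proof of Lemma 1

Suppose $a_S>b_S$, and a unit wire of width $w$ in $S$ lies immediately behind one of width $w'>w$. Every other point of the tree is in the same relation to both wires. By Equation (1), exchanging the two widths changes $t$ by

$$(a_S-b_S)\big(R(w')C(w)-R(w)C(w')\big)<0 .$$

Hence this situation cannot occur in an optimal solution.

Now suppose $a_S=b_S$. Let $R_S$ and $C_S$ be the total resistance and capacitance of $S$. With the other segments fixed, $t$ is an affine function of $(R_S,C_S)$ plus $a_SR_SC_S$.

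If $a_S=0$, then $t$ does not depend on $R_S$ and increases strictly with $C_S$, so $S$ has width $W_1$ throughout. Let $a_S>0$, and suppose two unit wires of $S$ have widths $w<w'$. Setting both to $w$, or both to $w'$, gives two changes in $t$ whose sum is

$$-2a_S\big(R(w)-R(w')\big)\big(C(w')-C(w)\big)<0 .$$

One of the two changes is therefore an improvement. □

### Proof of Lemma 2

We work in the interior of the polytope, and the conclusion extends to the boundary by continuity. For a step $i$, define

$$\rho_i=R_D+\int F(u,i)R(w(u))\,du,\qquad L_i=G(i)+\int F(i,v)C(w(v))\,dv .$$

Advancing step $i$ raises the capacitance per unit length at its position by $c_0h_i$, and lowers the resistance per unit length by $\delta_i$. Hence

$$\partial t/\partial x_i=c_0h_i\rho_i-\delta_iL_i.\tag{5}$$

For $j\ne i$, the values $F(i,j)$ and $F(j,i)$ do not depend on the positions, and

$$\partial\rho_i/\partial x_j=-F(j,i)\,\delta_j,\qquad \partial L_i/\partial x_j=F(i,j)\,c_0h_j .$$

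When step $i$ itself advances, a piece of wire of width $w_i^-$ ahead of it becomes a piece of width $w_i^+$ behind it. Thus

$$\partial\rho_i/\partial x_i=a_iR(w_i^+)-b_iR(w_i^-),\qquad \partial L_i/\partial x_i=b_iC(w_i^+)-a_iC(w_i^-).$$

Using $h_iR(w_i^\pm)=\delta_iw_i^\mp$, we obtain

$$\frac{\partial^2t}{\partial x_i^2}=2c_0\delta_i(a_i\bar w_i^--b_i\bar w_i^+),\qquad \frac{\partial^2t}{\partial x_i\partial x_j}=-c_0\big(F(i,j)\delta_ih_j+F(j,i)\delta_jh_i\big).$$

These are constants, and they are the second derivatives of Equation (2). □

### Proof of Theorem 1 and Corollary 1

By Lemma 1, the solution is monotone. Let $x$ be its vector of step positions, and let $d$ be the indicator vector of $J$. Each bundled-segment has length at least one, and its length changes by at most one when $x$ is replaced by $x+d$ or $x-d$. Both vectors therefore describe feasible solutions. By optimality,

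$$2q(d)=t(x+d)+t(x-d)-2t(x)\ge0 .$$

Since $a_i\bar w_i^--b_i\bar w_i^+=(a_i-b_i)\bar w_i^--b_ih_i$, this is Equation (3).

For $J=\{i\}$, the inequality reads $a_i\bar w_i^-\ge b_i\bar w_i^+$. If $w_i^-=W_k$, it implies $a_i\bar W_k\ge b_i\bar W_{k+1}$, which proves the corollary. □

### Proof of Theorem 2

Let $J$ be the set of steps on $\beta$-balanced segments, and let $H$ be its total height. We may assume that $J$ is nonempty. For $i\in J$, Lemma 1 gives $a_i>b_i$, and then $a_i\le\beta b_i$ gives $b_i>0$. Also $F(i,j)\ge b_i$ and $\bar w_i^-\le\Omega$. Equation (3) yields

$$H\sum_{i\in J}\delta_ib_i\le(\beta-1)\,\Omega\sum_{i\in J}\delta_ib_i ,$$

which proves the upper bound. The converse rests on the following lemma.

LEMMA 4. *Consider a star with $N$ segments of length 2. Each outer end has one pin of capacitance $\Gamma$, and the pins at the hub have capacitance zero. Suppose every segment has outward traffic $a$ and inward traffic $b<a$. Let $h=W_r-W_{r-1}$, and assume*

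$$Nbh\le(a-b)\,\Omega .$$

*Then $\Gamma$ and a common driver resistance can be chosen so that it is optimal to give every inner unit wire width $W_r$ and every outer unit wire width $W_{r-1}$. If the inequality is strict, no other solution is optimal.*

PROOF. First consider monotone solutions that use only $W_r$ and $W_{r-1}$. They correspond to $x\in\{0,1,2\}^N$. All steps have the same $\delta$, and $F(i,j)=b$ for $i\ne j$. Equation (2) becomes

$$q(x)=c_0\delta\Big[(a-b)\,\Omega\sum_ix_i^2-bh\Big(\sum_ix_i\Big)^2\Big].$$

By the Cauchy–Schwarz inequality, $q$ is positive semidefinite, and it is positive definite if the assumed inequality is strict.

Choose $R_D$ so that the derivative (5) vanishes at $x=(1,\dots,1)$. By symmetry this is a single equation. That point is then optimal among the solutions considered, and uniquely so in the strict case.

It remains to exclude the other widths. Here $G=(a+(N-1)b)\Gamma$ on every segment. As $\Gamma\to\infty$, our choice satisfies

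$$R_D=\frac{r_0G}{c_0W_{r-1}W_r}+O(1).$$

It is positive for large $\Gamma$, so it comes from a positive driver resistance. Up to a term independent of the widths,

$$t=r_0G\sum_E\Big(\frac{w_E}{W_{r-1}W_r}+\frac1{w_E}\Big)+O(1),$$

where $E$ ranges over the unit wires. Among the available widths, each summand is smallest exactly at $W_{r-1}$ and $W_r$. For large $\Gamma$, every optimal solution uses only these widths, and it is monotone by Lemma 1. □

To finish the proof of Theorem 2, place one pin at the hub. Give weight $\beta$ to the signal from it to each outer pin, and weight 1 to each reverse signal. Lemma 4 applies with $a=\beta$ and $b=1$. □

### Proof of Theorem 3

Root the tree at a node whose removal leaves at most $p/2$ sources in each component. For a step $i$ in the SST, let $\sigma_i$ be the fraction of the sources below it. Let $\tau_i$ be the sum of the $\nu_j$ over the sinks below it. Every segment of the SST has a source on each side, so

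$$1/p\le\sigma_i\le1/2 .$$

The downward traffic at $i$ is $(1-\sigma_i)\tau_i$, and the upward traffic is $\sigma_i(1-\tau_i)$. Call the step *downward* if $\tau_i>\sigma_i$ and *upward* if $\tau_i<\sigma_i$. Equality is excluded by Lemma 1.

Divide the steps into $\lceil2\log_2(W_r/W_1)\rceil$ classes so that $w_i^+w_i^-$ varies by a factor of at most two within a class. Then $\delta_i/h_i$ does the same. Let $J$ consist of all upward steps, or all downward steps, of one class. Let $H$ be its total height, and put $U=2W_r+\gamma$.

Adding $\sum_{i\in J}\delta_i(a_i-b_i)h_i$ to both sides of Equation (3) replaces $F(i,i)$ by $a_i$ and $\bar w_i^-$ by $\bar w_i^+$. In this proof we therefore use the convention $F(i,i)=a_i$. Since $\bar w_i^+\le U/2$ and the ratios $\delta_i/h_i$ are within a factor of two,

$$\Phi:=\sum_{i,j\in J}F(i,j)h_ih_j\le U\sum_{i\in J}a_ih_i.\tag{6}$$

*Case 1. The steps of $J$ are upward.* Here $a_i=\sigma_i(1-\tau_i)$ lies between $1/(2p)$ and $1/2$. Of any two upward steps, at least one is ahead of the other. Hence

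$$\Phi\ge\frac12\sum_{i,j\in J}\min\{a_i,a_j\}\,h_ih_j .$$

Put $A=\sum_{i\in J}a_ih_i$. Since $\min\{a_i,a_j\}\ge2a_ia_j$, we have $A^2\le\Phi\le UA$, so $A\le U$. Since $\min\{a_i,a_j\}\ge1/(2p)$, we also have $H^2/(4p)\le\Phi\le U^2$. Therefore $H\le2U\sqrt p$.

*Case 2. The steps of $J$ are downward.* Here $\tau_i/2\le a_i\le\tau_i$ and $b_i\ge(1-\tau_i)/p$. Choose a sink at random according to $\nu$. Let $X$ be the total height of the steps of $J$ on the path from the root to that sink. Put

$$A=\mathbb E X=\sum_{i\in J}\tau_ih_i .$$

Equation (6) gives $\Phi\le UA$.

Two steps can lie on the same root path only if one is at or below the other. Moreover, $F(i,j)=a_i$ whenever $j$ is at or below $i$. Hence

$$A^2\le\mathbb EX^2\le2\sum_{j\text{ at or below }i}\tau_ih_ih_j\le4\Phi\le4UA ,$$

so $A\le4U$. On the other hand, $F(i,j)\ge b_i$ gives

$$\frac{H(H-A)}p\le\Phi\le4U^2 .$$

As $H\ge A$, it follows that $H\le A+2U\sqrt p\le4U+2U\sqrt p$.

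Adding the two cases and summing over the classes proves the upper bound.

For the converse, use the star of Lemma 4. Let its $N$ outer pins be both sources and sinks, with $\nu_j=1/N$, and place $p-N$ further sources at the hub. Every segment belongs to the SST, with

$$a=\frac{p-1}{pN},\qquad b=\frac{N-1}{pN}.$$

Put $\eta=\min\{1,\Omega/h\}$. From $N^2<p\eta$ we get

$$N(N-1)h\le(N^2-N)\,\Omega/\eta<(p-N)\,\Omega .$$

This is the strict form of the hypothesis of Lemma 4. □

### Proof of Theorem 4

For a unit wire $E$, let $a_E$ be its downstream traffic. Let $\rho_E$ be $R_D$ plus the sum of $a_{E'}R(w_{E'})$ over the unit wires strictly upstream of $E$. Let $D_E$ be $c_1/2$ plus all wire and pin capacitance strictly downstream of $E$. As a function of the width $w$ of $E$ alone,

$$t=\text{const}+c_0\rho_E\Big(w+\frac{z_E}{w}\Big),\qquad z_E=\frac{r_0\,a_ED_E}{c_0\,\rho_E}.$$

Optimality therefore gives, for every available width $w$,

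$$z_E\le w\,w_E\ \text{ if }w>w_E,\qquad z_E\ge w\,w_E\ \text{ if }w<w_E.\tag{7}$$

We first recover the monotone property of Cong and Leung [1995]. Suppose $E'$ is strictly downstream of $E$ and $w_{E'}>w_E$. Equation (7) gives $z_E\le w_Ew_{E'}\le z_{E'}$, so $a_{E'}>0$. But $a_E\ge a_{E'}$, $D_E>D_{E'}$, and $\rho_E\le\rho_{E'}$, which force $z_E>z_{E'}$. Thus widths never increase downstream.

If $i\in J$, then $J=\{i\}$ and Equation (4) is immediate. Otherwise let $E$ be the unit wire just ahead of $i$, and let $E_j$ be the unit wire just behind $j$ for each $j\in J$. Each $E_j$ is equal to or downstream of $E$, and none is downstream of another. Hence

$$\sum_ja_{E_j}\le a_E,\qquad\sum_jD_{E_j}\le D_E,\qquad\rho_{E_j}\ge\rho_E .$$

By Equation (7) and the Cauchy–Schwarz inequality,

$$\sum_{j\in J}\sqrt{w_j^+w_j^-}\le\sum_{j\in J}\sqrt{z_{E_j}}\le\sqrt{z_E}\le\sqrt{w_i^+w_i^-}.$$

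Finally, consider the steps at or downstream of $i$ with $w_j^-=W_k$. By monotonicity, none of them is downstream of another. Each has $w_j^+w_j^-\ge W_kW_{k+1}$, while $w_i^+w_i^-\le W_{r-1}W_r$. Equation (4) bounds their number by the $k$th term of $K_1$. □

### Proof of Lemma 3

The delay $t$ is submodular in the widths of the unit wires. Indeed, Equation (1) is a sum of terms that depend on one width and nonnegative multiples of products $R(w_E)C(w_{E'})$ with $E\ne E'$. Terms of the first kind satisfy the submodular inequality with equality. Products satisfy it because $R$ is decreasing and $C$ is increasing.

Enumerate the sets $Z$ of at most $K$ segments. For an assignment $v$ of one width to each segment outside $Z$, let $g(v)$ be the least delay over all monotone sizings of the segments in $Z$.

A monotone sizing of $S\in Z$ is described by integers

$$l_S\ge x_{S,2}\ge\dots\ge x_{S,r}\ge0,$$

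where $x_{S,k}$ is the length having width at least $W_k$. By Lemma 2, $t$ is quadratic in these at most $K(r-1)$ variables. Its coefficients are obtained in polynomial time by expanding Equation (1). Thus (A) evaluates $g(v)$ and returns a sizing that attains it.

The function $g$ is submodular by the usual partial minimization argument [Topkis 1978]. Take solutions attaining $g(v)$ and $g(v')$. Their pointwise minimum and maximum are monotone on $Z$, and equal $v\wedge v'$ and $v\vee v'$ outside $Z$. The submodularity of $t$ gives the required inequality. We minimize $g$ by (B) and keep the best result over all $Z$. □

### Proof of Theorem 5

For part (1), Theorem 2 shows that every optimal solution has at most

$$K=\Big\lfloor\frac{(\beta-1)\,\Omega}{\min_k(W_{k+1}-W_k)}\Big\rfloor$$

steps. Lemmas 1 and 3 complete the proof.

For part (2), we extend the dynamic program of Cong and Leung [1995]. Let $T_S$ consist of segment $S$ and everything downstream of it. A *state* is a segment $S$ together with a nonincreasing assignment $\pi$ of uniform widths to the segments above it. There are at most $m(m+1)^{r-1}$ states.

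Given $\pi$, the part of $t$ that depends on the widths in $T_S$ has the form (1) on $T_S$, with $R_D$ replaced by

$$R_D+\sum_{S'\text{ above }S}a_{S'}\,l_{S'}\,R(\pi(S')).$$

It does not depend on any other width. Working from the leaves upward, store for each state the best of the following sizings of $T_S$:

(a) the sizing returned by Lemma 3 with $K=K_1$;

(b) for each width $w$ that extends $\pi$ to a nonincreasing assignment, the uniform width $w$ on $S$ combined with the stored sizings for the children of $S$.

Fix an optimal solution. We claim that, if it agrees with $\pi$ above $S$, the stored sizing is at least as good as its restriction to $T_S$.

If $S$ is tapered in that solution, all steps of $T_S$ are at or downstream of the first step of $S$. Theorem 4 shows that (a) is then at least as good. If $S$ is uniform, its width is one of those tried in (b), because optimal widths never increase downstream. The claim then follows by induction.

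Combining the stored sizings for the segments incident to the source gives an optimal solution. □

### Proof of Theorem 6

The problem is in NP by Lemma 1, since a monotone solution is described by one integer per segment.

We reduce from *simultaneous incongruences* [Stockmeyer and Meyer 1973]. Given pairs $(e_s,q_s)$ for $s=1,\dots,k$, with $q_s\ge2$ and $0\le e_s<q_s$, this problem asks for an integer $u$ with $u\not\equiv e_s\pmod{q_s}$ for all $s$.

It is NP-hard even when the moduli are written in unary. To see this, assign the first primes to the variables of a 3SAT formula, and forbid all residues other than 0 and 1 modulo each prime. For each clause, forbid the falsifying residue modulo the product of its three primes.

*Construction.* For each $s$, form the list $0,1,\dots,2q_s-1$, and replace the two entries congruent to $2e_s\pm1$ modulo $2q_s$ by $2e_s$. Create one sink $j$ for each entry of each list. Let $o_j$ be that entry and let $Q_j=2q_s$. Put

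$$M=4k,\qquad\alpha_j=\frac1{MQ_j},\qquad\lambda_j=\frac1{2\alpha_j},\qquad\xi_j=\frac32-\frac{o_j}{Q_j}.$$

Then $\sum_j\alpha_j=k/M=1/4$, $\lambda_j\ge8$, and $1/2<\xi_j\le3/2$.

The net is a star whose segments all have length $l=2M\prod_sq_s$. Pin $A$ is at the hub, and pin $B$ is at the end of one segment. Each of these two pins is a source and a sink, with capacitance $\Gamma_0$. Every sink $j$ is at the end of its own segment. The nonzero weights are

$$\lambda^{BA}=1,\qquad\lambda^{AB}=7/16,\qquad\lambda^{Aj}=\lambda_j .$$

The SST is the segment $AB$, and it is 3-balanced. Choose a common driver resistance so that $R_D=l\sum_j\lambda_j$, and define the capacitances by

$$\Gamma_j=2\xi_j+\frac{2(R_D+l)}{\lambda_j}-l,\qquad\frac{23}{32}\Gamma_0=\frac{R_D}2-\frac{9l}{16}-\frac32\sum_j\xi_j .$$

They are positive, because $R_D\ge l\lambda_j$ for each $j$ and $R_D$ is at least $8l$ times the number of sinks $j$. All numbers have polynomial length.

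*The delay.* By Lemma 1, an optimal solution has width 2 on a length $x$ adjacent to $B$, width 2 on a length $y_j$ adjacent to the hub in segment $j$, and width 1 elsewhere. Here $x,y_j\in\{0,\dots,l\}$. Summing the Elmore delays gives

$$
\begin{aligned}
t=\text{const}&+R_D\Big(x+\sum_jy_j\Big)\\
&+\frac{x^2-lx}2+\Big(l-\frac x2\Big)\Big(\Gamma_0+\sum_j(l+y_j+\Gamma_j)\Big)\\
&+\frac7{16}\Big(lx-x^2-\frac{\Gamma_0x}2\Big)+\sum_j\frac{\lambda_j}2\big(y_j^2-(l+\Gamma_j)y_j\big).
\end{aligned}
$$

By the choice of $\Gamma_j$, the terms containing $y_j$ add up to

$$\frac{\lambda_j}2y_j^2-\lambda_j(\alpha_jx+\xi_j)\,y_j .$$

Complete these squares. The remaining coefficient of $x^2$ is $\frac1{16}-\frac14\sum_j\alpha_j=0$. The remaining coefficient of $x$ is

$$R_D-\frac l{16}-\frac{23}{32}\Gamma_0-\frac12\sum_j(l+\Gamma_j)-\frac12\sum_j\xi_j .$$

This also vanishes, by the choice of $\Gamma_0$ and the identity $\sum_j(l+\Gamma_j)=2\sum_j\xi_j+R_D+l$. Thus, for a rational $t_0$ computable in polynomial time,

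$$t=t_0+\sum_j\frac{\lambda_j}2\,(y_j-\alpha_jx-\xi_j)^2 .$$

For $0\le x\le l$, we have $1/2<\alpha_jx+\xi_j\le l/16+3/2$. Since $l\ge16$, a nearest integer is a feasible value of $y_j$. Write $\|\cdot\|$ for the distance to the nearest integer, and put

$$z=x/M,\qquad\psi_Q(z)=Q\,\|z/Q-\tfrac12\|^2 .$$

Minimizing over the $y_j$ leaves

$$t_0+\frac M4\sum_j\psi_{Q_j}(z-o_j).\tag{8}$$

*The congruences.* Fix $s$ and let $Q=2q_s$. We claim that, for a constant $\kappa_s$ and all real $z$,

$$\sum_{j\text{ in list }s}\psi_Q(z-o_j)=\kappa_s+\|z-\tfrac12\|^2+2\max\{0,\;1-\operatorname{dist}(z-2e_s,Q\mathbb Z)\}.\tag{9}$$

The function $\psi_Q$ is continuous and has period $Q$. Its second derivative is $2/Q$ between multiples of $Q$, and its slope drops by 2 at each multiple. Hence both sides of Equation (9) have second derivative 2 between consecutive integers.

On both sides, the slope drops by 6 at integers congruent to $2e_s$ modulo $Q$, by 0 at those congruent to $2e_s\pm1$, and by 2 at all others. The difference of the two sides is therefore linear and periodic, and so it is constant. This proves the claim, and $\kappa_s$ is computed by setting $z=0$.

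Let $t^*=t_0+\frac M4\sum_s\kappa_s$. By Equations (8) and (9), the value in (8) is at most $t^*$ exactly when $z$ is an odd multiple of $1/2$ and

$$\operatorname{dist}(z-2e_s,\,2q_s\mathbb Z)\ge1\quad\text{for all }s .$$

Every odd multiple of $1/2$ has the form $2u\pm1/2$ for a unique integer $u$. The displayed distance is $1/2$ if $u\equiv e_s\pmod{q_s}$, and at least $3/2$ otherwise. A solution with $t\le t^*$ thus yields an integer satisfying all the incongruences.

Conversely, if such an integer exists, we may take $0\le u<\prod_sq_s$. Then $x=M(2u+1/2)$ is an integer in $[0,l]$ and attains $t^*$. □
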